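\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={16.5cm,24.5cm},centering]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\app}[1]{\refstepcounter{section}\section*{Appendix \thesection: #1}}

\begin{document}

\title{Robust Estimation of Multiple-index Nonstationary Time Series Models:\\ A Short Proof of the Limit Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main limit theorem of Dong, Gao, Peng and Tu (2021) for M-estimators in index models with unit root, trending and stationary regressors. The convex loss is neither smoothed nor differentiated twice. Clipping the argument of its subgradient gives a lower bound for the criterion that is exact near the true parameter. One martingale maximal inequality, applied once to this bound, yields both the rate of convergence and the linear representation of the estimator. The theorem as printed needs two misprints corrected and four hypotheses added, and we show by counterexample that none of the four can be dropped. Under a standard timing condition the same argument proves the companion theorem for integrable links.

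\medskip
\noindent{\bf Key words}: Convex loss, index model, maximal inequality, robust estimation, unit root process

\medskip
\noindent{\bf JEL classification}: C13, C22
\end{abstract}

\section{Introduction}

Economic time series often contain both outliers and stochastic trends, and the relations among them need not be linear. Outliers call for a robust loss, which usually has kinks. Stochastic trends leave no population criterion to expand. Nonlinearity destroys the convexity of the sample criterion. A limit theory for such data has to cope with all three difficulties together.

Dong, Gao, Peng and Tu (2021), hereafter DGPT, study the model
\begin{equation}\label{model}
y_t=g_1(x_t^\top\theta_0)+g_2(z_t^\top\beta_0)+e_t,\qquad x_t=x_{t-1}+w_t,\qquad z_t=h(\tau_t,v_t),
\end{equation}
for $1\le t\le n$. Here $\tau_t=t/n$, the processes $w_t$ and $v_t$ are stationary, and the links $g_1,g_2$ are known. The vectors $\theta_0\in\R^{d_1}$ and $\beta_0\in\R^{d_2}$ are estimated by minimizing
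\[
L_n(\theta,\beta)=\sum_{t=1}^n\rho\big(y_t-g_1(x_t^\top\theta)-g_2(z_t^\top\beta)\big)
\]
for a convex $\rho$, such as the squared, $L_p$, Huber, absolute, quantile or expectile loss. Their main result, Theorem 3.1, gives the limit law when $g_1$ is homogeneous. Their Theorem 3.2 treats integrable $g_1$.

For least squares, the theory of such models goes back to Park and Phillips (2001) and Chang and Park (2003). Jin and Wang (2024) give a general linear representation for consistent least squares estimators; see also Lemma 4.5 of Wang (2026). For nonsmooth losses and linear links, convexity gives short proofs, as in Pollard (1991), Bai, Rao and Wu (1992) and Knight (1998).

To combine nonsmooth losses with nonlinear links, DGPT follow Phillips (1991, 1995) and regard $\rho$ as a generalized function. They replace it by smooth functions $\rho_m$, expand the loss and the links to second order, and let first $n$ and then $m$ tend to infinity. Two steps are left open. The limits have to be interchanged, and the normalized estimator has to be shown to be tight although $L_n$ is not convex. Dong, Gao, Peng and Tu (2023a,b) address the interchange for Lipschitz losses, through rates for the approximation of $\rho$ by $\rho_m$.

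We use no smoothing. Let $\psi$ be a subgradient of $\rho$. Let $H$ be Huber's function with threshold $\epsilon$, so that $H(0)=0$ and $H'(s)$ is $s$ clipped to $[-\epsilon,\epsilon]$. Since $\rho(e-x)-\rho(e)=-\int_0^x\psi(e-s)\,ds$ and $\psi$ is nondecreasing,
\begin{equation}\label{key}
\rho(e-x)-\rho(e)\ \ge\ -\psi(e)x+\int_0^x\{\psi(e)-\psi(e-H'(s))\}\,ds,
\end{equation}
with equality if $|x|\le\epsilon$. For $e=e_t$ and small $\epsilon$, the integral has conditional mean close to a multiple of $H(x)$, and its Lipschitz constant in $x$ is small in mean square. Its fluctuation about that mean is therefore negligible. The inequality in \eqref{key} then gives the rate of convergence, and the equality gives the limit law.

The contributions are three. (i) We prove the main theorem of DGPT without generalized functions, iterated limits or second derivatives, and the proof includes tightness. It consists of Lemmas \ref{max}, \ref{master} and \ref{design} and one further paragraph. (ii) The theorem is false as printed, so what we prove is a corrected statement. For each hypothesis that we add, we give a counterexample satisfying all the assumptions of DGPT. (iii) The same Lemma \ref{master} gives their second theorem. There we also impose a timing condition, which we do not show to be necessary.

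Several ingredients are borrowed. Without clipping, \eqref{key} is the identity that Knight (1998) uses for the absolute loss. Centring a Lipschitz criterion and expanding only its mean is the method of van der Vaart (1998, Theorem 5.23 and Corollary 5.53) for independent data. Nishiyama (2000) develops chaining for martingales and applies it to M-estimation. Our chaining argument rests on Nemirovski's inequality, proved as in D\"umbgen et al.\ (2010). What we add is the clipped bound, which lets one estimate serve at all distances from the true parameter and for losses that need not be Lipschitz.

Section 2 lists the assumptions, Section 3 states the theorems, Section 4 gives the counterexamples and Section 5 concludes. Martingale preliminaries are in Appendix A, lemmas in Appendix B, and the proofs of the theorems in Appendix C.

\section{Assumptions for M-estimators}

The estimator of DGPT satisfies
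\begin{equation}\label{global}
L_n(\widehat\theta,\widehat\beta)\le\inf L_n+o_P(1).
\end{equation}
Their assumptions do not identify the parameter, so some localization is needed. Let $\delta_n\to0$ with $n^{1/4}\delta_n\to\infty$, and let $\Theta_n$ be the closed ball of radius $\delta_n$ about $(\theta_0,\beta_0)$.

\begin{defn}\label{local}
We call $(\widehat\theta,\widehat\beta)$ a \emph{local M-estimator} if, for some such sequence $\delta_n$, it lies in $\Theta_n$ with probability tending to one and $L_n(\widehat\theta,\widehat\beta)\le\inf_{\Theta_n}L_n+o_P(1)$.
\end{defn}

Local M-estimators exist because $\Theta_n$ is compact. Every consistent solution of \eqref{global} is one, as we see by letting $\delta_n\to0$ slowly enough.

Write $d=d_1+d_2$, $x_{nt}=x_t/\sqrt n$, $\psi_t=\psi(e_t)$ and $\E_{t-1}=\E[\,\cdot\,|\F_{t-1}]$. Put
\[
\zeta(r,v;\beta)=\dot g_2(\beta^\top h(r,v))\,h(r,v),\qquad \zeta_t=\zeta(\tau_t,v_t;\beta_0).
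\]
Let $\mu(r)$ and $\Sigma(r)$ be the mean and the second moment matrix of $\zeta(r,v_1;\beta_0)$, and let $\Sigma=\int_0^1\Sigma(r)\,dr$. Assumptions A--D are those of DGPT.

\medskip\noindent{\bf Assumption A}
\begin{itemize}
\item[(A.1)] \emph{The vectors $\eta_j\in\R^{d_1}$, $j\in\mathbb Z$, are iid with mean zero, identity covariance and finite fourth moment. Their characteristic function satisfies $\int\|u\||\varphi(u)|\,du<\infty$.}
\item[(A.2)] \emph{$w_t=\sum_{j\ge0}\Phi_j\eta_{t-j}$, where $\Phi_0=I$, $\sum_j j\|\Phi_j\|<\infty$ and $\Phi=\sum_j\Phi_j$ is nonsingular.}
\item[(A.3)] \emph{$x_0=O_P(1)$.}
\end{itemize}

\noindent{\bf Assumption B}
\begin{itemize}
\item[(B.1)] \emph{$h(r,v)$ is continuous in $r\in[0,1]$.}
\item[(B.2)] \emph{$v_t=q(\eta_t,\dots,\eta_{t-d_0+1};\tilde v_t)$ for a measurable $q$. The sequence $\{\tilde v_t\}$ is strictly stationary, independent of $\{\eta_j\}$, and strongly mixing with $\sum_k\alpha_{\rm mix}(k)^{1/2}<\infty$. Also $\sup_r\E\|\zeta(r,v_1;\beta_0)\|^8<\infty$.}
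\end{itemize}

\noindent{\bf Assumption C}
\begin{itemize}
\item[(C.1)] \emph{$\rho$ is convex and nonnegative, and zero is its only minimizer.}
\item[(C.2)] \emph{For some filtration, $e_t$ is $\F_t$-measurable and $(x_t,v_t)$ is $\F_{t-1}$-measurable. We have $\E_{t-1}\psi_t=0$, $\E_{t-1}\psi_t^2=a_1$, $\E_{t-1}\psi_t^4\le C$ and, in the generalized sense, $\E_{t-1}\rho''(e_t)=a_2$, for constants $a_1,a_2,C>0$.}
\item[(C.3)] \emph{$n^{-1/2}\sum_{t\le nr}(\psi_t,\psi_tz_t,\eta_t)$ converges weakly to a continuous centred Gaussian process with independent increments.}
\end{itemize}

\noindent{\bf Assumption D}\quad\emph{The links are twice continuously differentiable, and one of the following holds.}
\begin{itemize}
\item[(D.1)] \emph{($H$-regular case) $g_1(\lambda u)=\nu(\lambda)g_1(u)$ for all $u$ and all $\lambda>0$. Likewise $\dot g_1$ and $\ddot g_1$ are homogeneous of orders $\dot\nu$ and $\ddot\nu$, and $\dot\nu/\nu$ and $\ddot\nu/\dot\nu$ vanish at infinity.}
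\item[(D.2)] \emph{($I$-regular case) The functions $g_1$, $\dot g_1$, $u\dot g_1(u)$ are in $L^1\cap L^2$, and $\ddot g_1$, $u\ddot g_1(u)$ are in $L^1$.}
\end{itemize}

To these we add three conditions.

\medskip\noindent{\bf Assumption E}
\begin{itemize}
\item[(E.1)] \emph{There is a nonrandom nondecreasing $\omega$ with $\omega(0+)=0$ such that, for all $t$ and all $s$ near zero,}
\[
|\E_{t-1}\psi(e_t+s)-a_2s|\le|s|\,\omega(|s|),\qquad \E_{t-1}\{\psi(e_t+s)-\psi_t\}^2\le\omega(|s|).
\]
\item[(E.2)] \emph{$\sup_r\E\sup_{\|\beta-\beta_0\|\le\delta}\|\zeta(r,v_1;\beta)-\zeta(r,v_1;\beta_0)\|^2\to0$ as $\delta\to0$.}
\item[(E.3)] \emph{Condition (C.3) holds with $\zeta_t$ in place of $z_t$.}
\end{itemize}

Condition (E.1), which is of the type used by Bai, Rao and Wu (1992), makes the relation $\E_{t-1}\rho''(e_t)=a_2$ uniform. We use that relation only in this form. For the six losses named above, $|\psi(e+s)|\le C(1+|\psi(e)|)$ when $|s|\le1$, so the second bound follows from the first and (C.2) by $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$. For these losses the first bound is automatic if the errors have a fixed conditional density $f_e$ in the Schwartz class. Indeed, $\E_{t-1}\psi(e_t+s)$ then has derivative $\int\rho f_e''$ at zero, which is how DGPT define $a_2$.

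Conditions (E.2) and (E.3) add nothing when $g_2$ is linear. By dominated convergence, (E.2) holds whenever $\zeta(r,v_1;\beta)$ has a square integrable envelope for $r\in[0,1]$ and $\beta$ near $\beta_0$. Condition (E.3) fixes the joint law of the two parts of the score. Denote its partial sum process by $(U_n,V_n,W_n)$. The Beveridge--Nelson decomposition (Phillips and Solo, 1992) writes $x_t-\Phi\sum_{s=1}^t\eta_s$ as a fixed random vector plus a stationary sequence with finite fourth moment. Hence
\begin{equation}\label{fclt}
(U_n(r),V_n(r),W_n(r),x_{n,[nr]})\Rightarrow(U(r),V(r),W(r),B(r)),\qquad B=\Phi W.
\end{equation}

\section{Asymptotic theory}

As in DGPT, the limit matrices inverted below are taken to be almost surely nonsingular. In particular, $\dot g_1$ is not identically zero.

\begin{theo}\label{th1}
Under Assumptions A--C, (D.1) and E, every local M-estimator satisfies
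\begin{equation}\label{limit}
\begin{pmatrix}\dot\nu(\sqrt n)\,n(\widehat\theta-\theta_0)\\ \sqrt n(\widehat\beta-\beta_0)\end{pmatrix}
\to_D\begin{pmatrix}A_1&A_3^\top\\A_3&A_2\end{pmatrix}^{-1}\begin{pmatrix}b_1\\b_2\end{pmatrix},
\end{equation}
where $A_2=a_2\Sigma$ and
\begin{align*}
b_1&=\int_0^1\dot g_1(B(r)^\top\theta_0)B(r)\,dU(r),& b_2&=V(1)\sim N(0,a_1\Sigma),\\
A_1&=a_2\int_0^1\dot g_1^2(B(r)^\top\theta_0)B(r)B(r)^\top dr,& A_3&=a_2\int_0^1\dot g_1(B(r)^\top\theta_0)\mu(r)B(r)^\top dr.
\end{align*}
In particular, a solution of \eqref{global} satisfies \eqref{limit} if and only if it is consistent.
\end{theo}

\noindent{\bf Remark}. By block inversion, the two components of the limit are
\[
\alpha^*=[A_1-A_3^\top A_2^{-1}A_3]^{-1}(b_1-A_3^\top A_2^{-1}b_2)\quad\text{and}\quad A_2^{-1}(b_2-A_3\alpha^*).
\]
This is the formula of DGPT with two misprints corrected. They have $A_2$ for $A_2^{-1}$ inside the square brackets, and $\dot g_1$ for $\dot g_1^2$ in $A_1$.

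Without (E.3), the proof of Lemma \ref{design} and (C.3) still show that $(U_n,V_n,W_n)$ is tight, and \eqref{limit} holds along every subsequence on which this triple converges. When both links are linear, consistency is automatic. In that case $L_n$ is convex, and by \eqref{lower} below it exceeds $L_n(\theta_0,\beta_0)+1$ on the boundary of $\Theta_n$ with probability tending to one. $\Box$

\medskip
We turn to integrable $g_1$, with $\theta_0\ne0$. Complete $\theta_0/\|\theta_0\|$ to an orthogonal matrix $(\theta_0/\|\theta_0\|,P_1)$. Put $x_{1t}=\theta_0^\top x_t$, $B_1=\theta_0^\top B$ and $B_2=P_1^\top B$, and let
\[
L_1(r,0)=\lim_{\epsilon\to0}\frac1{2\epsilon}\int_0^rI(|B_1(s)|\le\epsilon)\,ds
\]
be the local time of $B_1$. Since $P_1^\top x_t$ is of order $\sqrt n$, in this case we add the constraint $\sqrt n\|P_1^\top\theta\|\le\delta_n$ to the set $\Theta_n$ of Definition \ref{local}. We also use a timing condition that DGPT do not state. It is of the kind imposed by Wang (2014), and it allows $e_t$ to be correlated with $\eta_{t+1}$.

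\medskip\noindent{\bf Assumption F}\quad\emph{For $t\ge1$, the vectors $\eta_s$, $s\le t$, are $\F_{t-1}$-measurable, and $\eta_{t+1}$ is independent of $\F_{t-1}$.}

\begin{theo}\label{th2}
Under Assumptions A--C, (D.2), E and F, every local M-estimator satisfies
\begin{equation}\label{limit2}
\begin{pmatrix}n^{1/4}\theta_0^\top(\widehat\theta-\theta_0)/\|\theta_0\|^2\\ n^{3/4}P_1^\top(\widehat\theta-\theta_0)\\ \sqrt n(\widehat\beta-\beta_0)\end{pmatrix}
\to_D\frac{\sqrt{a_1}}{a_2}M^{-1/2}\begin{pmatrix}N_1\\N_2\end{pmatrix},
\end{equation}
where $M={\rm diag}(M_1,\Sigma)$ and
\[
M_1=\int_0^1\!\!\int_\R\dot g_1^2(s)\begin{pmatrix}s\\B_2(r)\end{pmatrix}\begin{pmatrix}s\\B_2(r)\end{pmatrix}^{\!\top}ds\,dL_1(r,0).
\]
The vector $(N_1,N_2)$ is $N(0,I_d)$, with $N_2=(a_1\Sigma)^{-1/2}V(1)$ and $N_1$ independent of $(V,W)$.
\end{theo}

Thus a solution of \eqref{global} satisfies \eqref{limit2} if and only if it is consistent and $\sqrt nP_1^\top\widehat\theta\to_P0$. Note that $N_2$ need not be independent of $M_1$ when $V$ and $W$ are correlated.

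\section{Counterexamples}

Theorem \ref{th1} fails if any one of localization, (E.1), (E.2) and (E.3) is removed. We start from the model with $d_1=d_2=1$, $\theta_0=\beta_0=1$, identity links, squared loss, $x_t=\eta_1+\dots+\eta_t$, and all $\eta_t,z_t,e_t$ independent standard normal. Each example changes only what it mentions, and each satisfies Assumptions A--C and (D.1).

\medskip\noindent(a) \emph{Localization.} Let $g_1(u)=u^2$. If $(\widehat\theta,\widehat\beta)$ solves \eqref{global}, so does $(-\widehat\theta,\widehat\beta)$. They cannot both be consistent.

\medskip\noindent(b) \emph{Condition (E.1).} Let $\rho(u)=|u|$, and let $e_t$ have the law $(1-\pi_t)N(0,1)+\pi_tN(0,\sigma_t^2)$, where $\pi_t=\varepsilon2^{-t}$ and $\sigma_t=\pi_t/(1+\pi_t)$. For every $t$ the density at zero is twice the standard normal one. So $a_2$ is doubled and the right side of \eqref{limit} is halved. Yet the law of the whole sample is within $\varepsilon$, in total variation, of its law under standard normal errors. For small $\varepsilon$, the minimizer over $\Theta_n$ cannot satisfy \eqref{limit} in both models.

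\medskip\noindent(c) \emph{Condition (E.2).} Let $P(z_t=k)=2^{-k}$ for $k\ge1$. Take a smooth $g_2$ with $g_2(k)=0$, $\dot g_2(k)=1$, and $g_2(v)\ge16^k$ for $4^{-k}\le|v-k|\le1/2$. With probability tending to one, some $z_t$ equals $\lceil\log_4n\rceil$. If $|\theta-1|\le1$ and $1\le\sqrt n|\beta-1|\le2$, the absolute residual at that $t$ is at least $n^2-O_P(\sqrt n)$. As $L_n(1,1)=O_P(n)$, every local M-estimator has $P(1\le\sqrt n|\widehat\beta-1|\le2)\to0$. But the limit in \eqref{limit} is mixed normal and gives this event positive probability.

\medskip\noindent(d) \emph{Condition (E.3).} Let $z_t$ be uniform on $\{\pm1,\pm2\}$. Choose a smooth $g_2$ so that $\zeta_t=1$ if $|z_t|=1$ and $\zeta_t=-1$ if $|z_t|=2$. Split time into the stretches $(k!,(k+1)!]$, and set $e_t=\zeta_t\eta_{t+1}$ when $k$ is odd. The vectors $(e_t,e_tz_t,\eta_{t+1})$ are independent over $t$ and have a common diagonal covariance matrix, so (C.3) holds with $U$ independent of $W$. Also $A_3=0$. Along the ends of the odd stretches $V=2W$, and by the Remark the limit is $(\int W\,dU/(2\int W^2),\,W(1))$. These coordinates are dependent, since the first is small when $|W(1)|$ is large. Along the ends of the even stretches the coordinates of the limit are independent. So the normalized estimator has no limit law.

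\section{Conclusion}

The M-estimator in \eqref{model} can be linearized using only the monotonicity of the subgradient and a martingale maximal inequality. Lemma \ref{master} does this without reference to unit roots. The two classes of links then differ only in the bound on the remainder of the regression function and in the limit of the design matrix and score.

\appendix
\app{Preliminaries on martingales}

We suppress the dependence of arrays on $n$. Unmarked sums and maxima run over $1\le t\le n$, and $C,c$ denote positive constants. Conditional expectations of random functions are taken under regular conditional laws. Two classical limit theorems are used.

\begin{itemize}
\item[(M1)] Let $m_t$ be martingale differences with $\sum\E_{t-1}\|m_t\|^4\to_P0$ and $\sum_{t\le nr}\E_{t-1}m_tm_t^\top\to_P\Omega(r)$ for each $r$, where $\Omega$ is nonrandom and continuous. Then $\sum_{t\le nr}m_t$ converges weakly to a continuous centred Gaussian process with independent increments and variance $\Omega(r)$ (Jacod and Shiryaev, 2003, Theorem VIII.3.33).
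\item[(M2)] Let $Y_n(r)$ and $Z_n(r)$ be step processes adapted to $\F_{[nr]}$, where $Z_n$ is a martingale and $\sup_n\E\|Z_n(1)\|^2<\infty$. If $(Y_n,Z_n)\Rightarrow(Y,Z)$ with continuous limit, then jointly $\int_0^1Y_n(r-)\,dZ_n(r)^\top\to_D\int_0^1Y\,dZ^\top$ (Kurtz and Protter, 1991, Theorem 2.2).
\end{itemize}

We also use \emph{stopping}. Given nonnegative $\F_{t-1}$-measurable variables $\sigma_t^2$, we delete the terms of a sum from the first $t$ at which $\sigma_1^2+\dots+\sigma_t^2$ exceeds a chosen level. This preserves martingale differences. Together with Markov's inequality, it shows that a martingale is $O_P(1)$, or $o_P(1)$, if the sum of its conditional variances is. Likewise a sum of nonnegative adapted terms is $o_P(1)$ if the sum of their conditional means is.

For a function $f$ on a set $\U\subset\R^d$ containing $0$, define the seminorm
\[
|f|_*=\sup_{u\ne v}\frac{|f(u)-f(v)|}{\|u-v\|^{1/3}(\|u\|+\|v\|)^{2/3}}.
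\]
It is at most the Lipschitz constant of $f$, and $|f(u)-f(0)|\le|f|_*\|u\|$. For Theorem \ref{th1} the reader may take $|f|_*$ to be the Lipschitz constant throughout.

\begin{lemma}\label{max}
Let $\phi_t$ be $\F_t$-measurable random functions on a nonrandom set $\U_n\subset\R^d$ containing $0$. Suppose that $\phi_t(0)=0$ and $\sum\E_{t-1}|\phi_t|_*^2=o_P(1)$, and put $Z=\sum(\phi_t-\E_{t-1}\phi_t)$. Then for every $\kappa>0$,
\[
\sup_{u\in\U_n}\frac{|Z(u)|}{1+\|u\|^{1+\kappa}}=o_P(1).
\]
\end{lemma}

\begin{proof}
Fix $\sigma>0$ and stop when $\sum\E_{t-1}|\phi_t|_*^2$ exceeds $\sigma^2$. With probability tending to one this changes nothing, and the increments $m_t$ of $Z$ now satisfy $\sum\E|m_t|_*^2\le4\sigma^2$.

Let $p=6d$ and $J(x)=\|x\|_p^2$ on $\R^N$. At $x\ne0$, the second derivative of $J$ in direction $y$ is at most $2(p-1)\|x\|_p^{2-p}\sum_i|x_i|^{p-2}y_i^2\le2(p-1)J(y)$, by H\"older's inequality. Hence
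\[
J(x+y)\le J(x)+\nabla J(x)^\top y+(p-1)J(y).
\]
Along a martingale the middle term has mean zero. So, for $N$ pairs $u_i,v_i\in\U_n$ of norm at most $K$ with $\|u_i-v_i\|\le2^{1-j}K$,
\[
\E\max_i|Z(u_i)-Z(v_i)|\le\Big\{(p-1)\sum_t\E\,\big\|\big(m_t(u_i)-m_t(v_i)\big)_i\big\|_p^2\Big\}^{1/2}\le CN^{1/p}2^{-j/3}K\sigma .
\]
Take $2^{-j}K$-nets $T_j$ of $\{u\in\U_n:\|u\|\le K\}$ with $T_0=\{0\}$ and $\#T_j\le C2^{jd}$. Pair each point of $T_j$ with a nearest point of $T_{j-1}$. As $Z$ is continuous and $Z(0)=0$,
\[
\E\sup_{\|u\|\le K}|Z(u)|\le CK\sigma\sum_{j\ge1}2^{j/6-j/3}\le CK\sigma .
\]
Summing over $K=1,2,4,\dots$ bounds the mean of the supremum in the lemma by $C\sigma\sum_{i\ge0}2^{-i\kappa}$. Since $\sigma$ is arbitrary, the lemma follows.
\end{proof}

\app{Lemmas}

The first lemma contains the whole treatment of the loss. Let $\U_n\subset\R^d$ be nonrandom sets such that, for large $n$, $\U_n$ contains any given ball and lies in $\{\|u\|\le n^b\}$, with $b\ge1$ fixed. Let
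\[
\Delta_t(u)=X_t^\top u+R_t(u),\qquad R_t(0)=0,
\]
where $X_t$ and $R_t$ are $\F_{t-1}$-measurable. Put
\[
Q_n(u)=\sum\{\rho(e_t-\Delta_t(u))-\rho(e_t)\},\qquad G_n=\sum X_tX_t^\top,\qquad S_n=\sum\psi_tX_t .
\]

\begin{lemma}\label{master}
Assume (C.1), (C.2) and (E.1). Suppose that $G_n$ and $G_n^{-1}$ are $O_P(1)$, that $\max\|X_t\|=O_P(n^{-1/4})$, and that $\sum|R_t|_*^2=o_P(1)$ on $\U_n$. If $P(\widehat u\in\U_n)\to1$ and $Q_n(\widehat u)\le\inf_{\U_n}Q_n+o_P(1)$, then
\[
\widehat u=(a_2G_n)^{-1}S_n+o_P(1).
\]
\end{lemma}

\begin{proof}
By stopping, $S_n=O_P(1)$. By the Cauchy--Schwarz inequality, $\sum\|X_t\||R_t|_*=o_P(1)$.

\emph{Step 1: the lower bound.} Let the threshold $\epsilon=\epsilon_n$ of $H$ tend to zero so slowly that $\epsilon\ge n^{-1/8}$ and $\max|R_t|_*=o_P(\epsilon)$. Let $D_t(x)$ be the integral in \eqref{key} with $e=e_t$. It is Lipschitz with constant $\Lambda_t=\psi(e_t+\epsilon)-\psi(e_t-\epsilon)$, and (E.1) gives
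\[
\E_{t-1}\Lambda_t^2\le4\omega(\epsilon),\qquad|\E_{t-1}D_t(x)-a_2H(x)|\le\omega(\epsilon)H(x)\quad\text{for all }x.
\]
Put $\phi_t(u)=D_t(\Delta_t(u))-\psi_tR_t(u)$. Then \eqref{key} says that $Q_n(u)\ge-S_n^\top u+\sum\phi_t(u)$. Since
\[
|\phi_t|_*\le\Lambda_t(\|X_t\|+|R_t|_*)+|\psi_t||R_t|_*,
\]
we have $\sum\E_{t-1}|\phi_t|_*^2=o_P(1)$. Lemma \ref{max} with $\kappa=1/(16b)$ now gives, uniformly on $\U_n$,
\begin{equation}\label{basic}
Q_n(u)\ge-S_n^\top u+(a_2+o(1))\sum H(\Delta_t(u))+o_P(1)(1+\|u\|^{1+\kappa}),
\end{equation}
with equality whenever $\max|\Delta_t(u)|\le\epsilon$.

\emph{Step 2: tightness.} For $u\in\U_n$ with $\|u\|\ge1$, put $\lambda=\|u\|^{\kappa-1}\le1$ and $s_t=\lambda X_t^\top u$. With probability tending to one, $|s_t|\le n^{1/16}\max\|X_t\|\le\epsilon$ for all such $u$ and all $t$. The convex function $H$ lies above its tangent at $s_t$, which is $x\mapsto s_tx-s_t^2/2$. Therefore
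\[
\sum H(\Delta_t(u))\ge(\lambda-\lambda^2/2)\,u^\top G_nu-\lambda\|u\|^2\sum\|X_t\||R_t|_* .
\]
As $\lambda\|u\|^2=\|u\|^{1+\kappa}$, \eqref{basic} yields, uniformly over these $u$,
\begin{equation}\label{lower}
Q_n(u)\ge\{\tfrac12a_2\lambda_{\min}(G_n)-o_P(1)\}\|u\|^{1+\kappa}-\|S_n\|\|u\| .
\end{equation}
But $Q_n(\widehat u)\le Q_n(0)+o_P(1)=o_P(1)$. Hence $\widehat u=O_P(1)$.

\emph{Step 3: linearization.} Uniformly on any fixed ball, $\max|\Delta_t(u)|=o_P(\epsilon)$. So with probability tending to one, \eqref{basic} is an equality there and $H(\Delta_t)=\Delta_t^2/2$. Thus, uniformly on the ball,
\[
Q_n(u)=-S_n^\top u+\tfrac12a_2u^\top G_nu+o_P(1).
\]
Both $\widehat u$ and $u^*=(a_2G_n)^{-1}S_n$ are $O_P(1)$, so
\[
\tfrac12a_2(\widehat u-u^*)^\top G_n(\widehat u-u^*)=Q_n(\widehat u)-Q_n(u^*)+o_P(1)\le o_P(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{design}
Assume the conditions of Theorem \ref{th1}. Let $f(x)=\dot g_1(x^\top\theta_0)x$ and $X_t=n^{-1/2}(f(x_{nt})^\top,\zeta_t^\top)^\top$. Then $\max\|X_t\|=O_P(n^{-3/8})$ and
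\[
(a_2G_n,S_n)\to_D\left(\begin{pmatrix}A_1&A_3^\top\\A_3&A_2\end{pmatrix},\begin{pmatrix}b_1\\b_2\end{pmatrix}\right).
\]
\end{lemma}

\begin{proof}
By (B.1) and uniform integrability, $\mu(r)$ and $\Sigma(r)$ are continuous. For $|t-s|\ge d_0$, the vectors $v_t$ and $v_s$ are independent given $\{\tilde v_j\}$. Averaging over the $\eta$'s and applying the inequality of Davydov (1968) to $\tilde v$, we get
\[
|{\rm Cov}(F(v_t),F'(v_s))|\le C\alpha_{\rm mix}(|t-s|)^{1/2}\|F(v_t)\|_{L^4}\|F'(v_s)\|_{L^4}
\]
for measurable $F,F'$. So (B.2) and Markov's inequality give, for each $r$,
\begin{equation}\label{lln}
\frac1n\sum_{t\le nr}\{\zeta_t-\mu(\tau_t)\}\to_P0,\quad\frac1n\sum_{t\le nr}\zeta_t\zeta_t^\top\to_P\int_0^r\Sigma(s)\,ds,\quad\max\|\zeta_t\|=O_P(n^{1/8}).
\end{equation}
By (C.2) and (M1), $V_n$ converges weakly and $V(1)\sim N(0,a_1\Sigma)$. None of this uses (D.1) or (E.3).

By \eqref{fclt}, $f(x_{n,[nr]})\Rightarrow f(B(r))$. This gives the bound on $X_t$ and the limit $A_1$, while \eqref{lln} gives $A_2$. For $A_3$ it suffices to show that $n^{-1}\sum\{\zeta_t-\mu(\tau_t)\}f(x_{nt})^\top=o_P(1)$. Split the sample into $m$ equal blocks and freeze $f(x_{nt})$ at the start of each. The resulting sum is $o_P(1)$ by \eqref{lln}. The error is at most $n^{-1}\sum\|\zeta_t-\mu(\tau_t)\|=O_P(1)$ times the largest oscillation of $f(x_{nt})$ on a block. It vanishes in probability as $n\to\infty$ and then $m\to\infty$.

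Finally, apply (M2) with $Z_n=(U_n,V_n)$ and $Y_n(r)=(x_{n,[nr]+1},f(x_{n,[nr]+1}))$. This gives $S_n\to_D(b_1^\top,b_2^\top)^\top$ jointly with the limit of $x_{n,[nr]}$, and hence with that of $G_n$.
\end{proof}

The remaining two lemmas are needed only for Theorem \ref{th2}, whose conditions they assume. The first is a local time theorem of the kind in Park and Phillips (2000). We prove it under the present assumptions by the second moment method of Jeganathan (2004) and Wang and Phillips (2009).

\begin{lemma}\label{lt}
For bounded integrable Borel $f$ and continuous $\chi$,
\[
n^{-1/2}\sum f(x_{1t})\chi(x_{nt})\to_D\int f(x)\,dx\int_0^1\chi(B(r))\,dL_1(r,0),
\]
jointly with \eqref{fclt} and for finitely many pairs $(f,\chi)$.
\end{lemma}

\begin{proof}
Given $\F_{s-1}$, the variable $x_{1,s+j}$ is a constant plus $\sum_{i=0}^{j-1}\pi_i^\top\eta_{s+j-i}$, where $\pi_i=(\Phi_0+\dots+\Phi_i)^\top\theta_0\to\Phi^\top\theta_0\ne0$. By (A.1), $\eta_0$ has a continuous density, so its law is a mixture with one component uniform on a ball. Outside an event of probability $Ce^{-cj}$, at least $\max(3,cj)$ of the summands have $\|\pi_i\|\ge c$ and come from that component. Each such summand has a characteristic function bounded in modulus by $(1+c\lambda^2)^{-1/2}$. By Fourier inversion, the conditional law of $x_{1,s+j}$ is therefore the sum of a measure of mass at most $Ce^{-cj}$ and a measure with density $p$, where
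\[
p\le Cj^{-1/2},\qquad|p(x)-p(0)|\le C|x|/j .
\]

Fix $\epsilon>0$, let $n\ge\epsilon^{-2}$, and put $F(x)=f(x)-(2\epsilon\sqrt n)^{-1}I(|x|\le\epsilon\sqrt n)\int f$. Then $\int F=0$ and $\sup|F|+\int|F|\le C$. Hence $\sum\E|F(x_{1t})|\le C\sqrt n$ and
\[
|\E_{s-1}F(x_{1,s+j})|\le Ce^{-cj}+Cj^{-1/2}\int|f(x)|\min(1,|x|/\sqrt j)\,dx+C\epsilon^{1/2}n^{1/4}j^{-3/4},
\]
where the last term uses $\min(1,x)\le\sqrt x$. The integral tends to zero as $j\to\infty$, so these bounds sum over $j\le n$ to $o(\sqrt n)+C\sqrt{\epsilon n}$. Expanding the square gives
\[
\limsup_n\E\Big\{n^{-1/2}\sum_{t\le nr}F(x_{1t})\Big\}^2\le C\sqrt\epsilon .
\]
By \eqref{fclt}, $(2\epsilon n)^{-1}\sum_{t\le nr}I(|x_{1t}|\le\epsilon\sqrt n)\to_D(2\epsilon)^{-1}\int_0^rI(|B_1(s)|\le\epsilon)\,ds$. Letting $\epsilon\to0$ gives $n^{-1/2}\sum_{t\le nr}f(x_{1t})\to_DL_1(r,0)\int f$, jointly with \eqref{fclt} and for finitely many $r$ and $f$. To insert $\chi$, freeze it on blocks as in Lemma \ref{design}, using $n^{-1/2}\sum|f(x_{1t})|=O_P(1)$.
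\end{proof}

Put $\tilde x_t=(x_{1t},x_{nt}^\top P_1)^\top$ and $K_n=1+\max\|x_{nt}\|$. Then $K_n=O_P(1)$ and $\|\tilde x_t\|\le K_n(1+|x_{1t}|)$. The function $\bar g(x)=(1+|x|)|\dot g_1(x)|$ is integrable by (D.2). It is also bounded, because $\dot g_1(x)$ and $x\dot g_1(x)$ have integrable derivatives. The next lemma is a mixed normal limit of the kind in Wang (2014), which we prove with the product martingale of McLeish (1974).

\begin{lemma}\label{design2}
Let $X_{1t}=n^{-1/4}\dot g_1(x_{1t})\tilde x_t$ and $X_t=(X_{1t}^\top,n^{-1/2}\zeta_t^\top)^\top$. Then $\max\|X_t\|=O_P(n^{-1/4})$ and $(G_n,S_n)\to_D(M,\sqrt{a_1}M^{1/2}(N_1^\top,N_2^\top)^\top)$.
\end{lemma}

\begin{proof}
We have $\|X_{1t}\|\le K_nn^{-1/4}\bar g(x_{1t})$. With \eqref{lln} and Lemma \ref{lt}, this gives the bound on $X_t$ and
\begin{equation}\label{cross}
n^{-1/2}\sum\|X_{1t}\|(1+\|\zeta_t\|)=O_P(n^{-1/2+1/4+1/8})=o_P(1).
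\end{equation}
So the off-diagonal block of $G_n$ vanishes, and Lemma \ref{lt} and \eqref{lln} give $G_n\to_DM$. The lower block of $S_n$ is $V_n(1)$. It remains to treat the upper block $S_{1n}$.

Fix a vector $\lambda$ and $K>0$, and put $\Gamma=\min(K,a_1\lambda^\top M_1\lambda)$. Let $m_t=\psi_t\lambda^\top X_{1t}$, stopped when the sum of the conditional variances exceeds $K$. By (C.2), $\sum\E_{t-1}m_t^4=o_P(1)$, so $\sum m_t^2=\min(K,a_1\sum(\lambda^\top X_{1t})^2)+o_P(1)$. By tightness we may pass to a subsequence on which
\[
\Big(V_n,W_n,G_n,S_{1n},\sum m_t\Big)\Rightarrow(V,W,M,S,T).
\]
Then $T=\lambda^\top S$ on $\{\Gamma<K\}$.

For a nonrandom step function $a$ with values in $\R^d$, let $m_t'=n^{-1/2}(\psi_t\zeta_t^\top,\eta_{t+1}^\top)a(\tau_t)$. These are martingale differences by Assumption F. By \eqref{lln}, we may stop them at a large constant level without asymptotic effect. Their sum tends to the Gaussian variable $Y=\int_0^1(dV^\top,dW^\top)a$. Summation by parts and (M2) give $\sum m_t'^2\to_P{\rm Var}\,Y$. Also $\sum|m_tm_t'|=o_P(1)$ by \eqref{cross}, and $\xi_t=m_t+m_t'$ satisfies $\sum\xi_t^4=o_P(1)$. Hence
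\[
\prod(1+{\rm i}\xi_t)=\exp\Big\{{\rm i}\sum\xi_t+\tfrac12\sum\xi_t^2+o_P(1)\Big\}\to_D\exp\{{\rm i}(T+Y)+\tfrac12(\Gamma+{\rm Var}\,Y)\}.
\]
The product has mean one. Its second absolute moment is at most $e^C$, since $\sum\E_{t-1}\xi_t^2\le C$. So the limit has mean one, that is,
\[
\E[e^{{\rm i}T+\Gamma/2}e^{{\rm i}Y}]=\E e^{{\rm i}Y}.
\]
As $a$ is arbitrary and $\Gamma$ is a function of $W$, we get $\E[e^{{\rm i}T}|V,W]=e^{-\Gamma/2}$. Letting $K\to\infty$ shows that every subsequential limit $S$ is $N(0,a_1M_1)$ given $(V,W)$.
\end{proof}

\app{Proofs of the main results}

In each proof, $u=(\alpha^\top,\gamma^\top)^\top$ is the parameter centred and scaled as in the theorem, and $\U_n$ is the convex set corresponding to $\Theta_n$. We take
\[
\Delta_t(u)=g_1(x_t^\top\theta)-g_1(x_t^\top\theta_0)+g_2(z_t^\top\beta)-g_2(z_t^\top\beta_0),\qquad X_t=\nabla\Delta_t(0),
\]
so that $Q_n(u)=L_n(\theta,\beta)-L_n(\theta_0,\beta_0)$.

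\begin{proof}[\bf Proof of Theorem \ref{th1}]
Since $\dot g_1$ is continuous and not identically zero, $\dot\nu$ is multiplicative, continuous and bounded near zero. So $\dot\nu(\lambda)=\lambda^k$ with $k\ge0$, and $\U_n$ is as required in Lemma \ref{master}. By homogeneity,
\[
\nabla\Delta_t(u)=n^{-1/2}\begin{pmatrix}\dot g_1(x_{nt}^\top\theta)\,x_{nt}\\ \zeta(\tau_t,v_t;\beta)\end{pmatrix}.
\]
Thus $X_t$ is the vector of Lemma \ref{design}. The mean value theorem gives
\begin{equation}\label{rem}
\sum|R_t|_*^2\le\max_t\sup_{\Theta_n}|\dot g_1(x_{nt}^\top\theta)-\dot g_1(x_{nt}^\top\theta_0)|^2\|x_{nt}\|^2+\frac1n\sum\sup_{\Theta_n}\|\zeta(\tau_t,v_t;\beta)-\zeta_t\|^2 .
\end{equation}
The first term is $o_P(1)$ because $\max\|x_{nt}\|=O_P(1)$ and $\dot g_1$ is uniformly continuous on compact sets. The second is $o_P(1)$ by (E.2). Lemma \ref{master} gives $\widehat u=(a_2G_n)^{-1}S_n+o_P(1)$, and Lemma \ref{design} turns this into \eqref{limit}. The last assertion holds because consistent solutions of \eqref{global} are local M-estimators, and \eqref{limit} implies consistency.
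\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
Now $x_t^\top\theta=x_{1t}+n^{-1/4}\tilde x_t^\top\alpha$, with $\|\alpha\|\le Cn^{1/4}\delta_n$ on $\U_n$, and $X_t$ is the vector of Lemma \ref{design2}. By that lemma and Lemma \ref{master}, we need only show that $\sum|R_t|_*^2=o_P(1)$. The part of $R_t$ that comes from $g_2$ is bounded as in \eqref{rem}. The other part is
\[
R_{1t}(u)=\int_0^{n^{-1/4}\tilde x_t^\top\alpha}\{\dot g_1(x_{1t}+s)-\dot g_1(x_{1t})\}\,ds .
\]
Fix $\delta\in(0,1/2]$ and define
\[
F_\delta(x)=(1+|x|)^2\sup_{0<\ell\le\delta(1+|x|)}\Big(\frac1\ell\int_{-\ell}^\ell|\dot g_1(x+s)-\dot g_1(x)|^{3/2}ds\Big)^{4/3}.
\]
For $u,u'\in\U_n$, put $\ell=n^{-1/4}\|\tilde x_t\|(\|\alpha\|+\|\alpha'\|)$. With probability tending to one, $\ell\le\delta(1+|x_{1t}|)$ for all $t,u,u'$. The difference $R_{1t}(u)-R_{1t}(u')$ is an integral over a subinterval of $[-\ell,\ell]$ of length at most $n^{-1/4}\|\tilde x_t\|\|\alpha-\alpha'\|$. H\"older's inequality with exponents $3$ and $3/2$ therefore gives
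\[
\sum|R_{1t}|_*^2\le K_n^2\,n^{-1/2}\sum F_\delta(x_{1t}).
\]

In the definition of $F_\delta$ we have $1+|x|\le2(1+|x+s|)$. So $F_\delta\le C\{\bar g^2+(\mathcal M\bar g^{3/2})^{4/3}\}$, where $\mathcal Mf(x)=\sup_{\ell>0}(2\ell)^{-1}\int_{-\ell}^\ell|f(x+s)|\,ds$. The Hardy--Littlewood theorem states that $\mathcal M$ is bounded on $L^p$ for $1<p\le\infty$ (Stein, 1970, Chapter I). Hence $F_\delta$ is bounded and integrable, and Lemma \ref{lt} gives $n^{-1/2}\sum F_\delta(x_{1t})\to_DL_1(1,0)\int F_\delta$. As $\delta\downarrow0$, $F_\delta$ decreases to zero pointwise because $\dot g_1$ is continuous. So $\int F_\delta\to0$, and $\sum|R_{1t}|_*^2=o_P(1)$.
\end{proof}

\end{document}
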